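\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SetS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A note on tail bounds for generalized min-sum set cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Skutella and Williamson round the linear program for generalized min-sum set cover so that a set is delayed by a factor of order $2^i$ with probability exponentially small in $i$. We show that the nondecreasing sequences that can replace $2^i$ are exactly those whose reciprocals have a finite sum.

We then find the sharp constant when each of the $m$ sets has a deadline and some ordering meets all deadlines. Given $\lambda_1\ge\dots\ge\lambda_m\ge1$, we want an ordering in which the $j$th largest ratio of cover time to deadline is at most $\lambda_j$. If $\sum_j 1/(j\lambda_j)\le1$, a deterministic polynomial-time algorithm achieves this within a factor $1+\eps$, for all $j$ if all covering requirements are $1$, and for all $j\le0.28m$ in general. If the sum is at least $1+\eps$ for all large $m$, the task is NP-hard. In particular, exponential tails cost a factor of exactly $(1\pm o(1))\ln\ln m$ in this setting, unless $\mathrm{P}=\mathrm{NP}$.
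\end{abstract}

\maketitle

\section{Introduction}

This note is about the distribution of cover times in the generalized min-sum set cover problem. An instance consists of a universe $U$ with $n$ elements and a list $\SetS$ of $m$ subsets, not necessarily distinct. Each $S\in\SetS$ has an integer requirement $1\le K(S)\le|S|$. In an ordering of $U$, the \emph{cover time} $C_S$ is the length of the shortest prefix that contains $K(S)$ elements of $S$. We speak of \emph{unit requirements} if every $K(S)$ is $1$. We write $[n]=\{1,\dots,n\}$ and $H_r=\sum_{j=1}^r1/j$.

The usual objective is $\sum_SC_S$. For unit requirements, Feige, Lov\'asz, and Tetali \cite{FLT} show that its approximation threshold is $4$. The general problem is due to Azar, Gamzu, and Yin \cite{AGY}. Bansal, Gupta, and Krishnaswamy \cite{BGK} obtain the first constant guarantee, $485$. It was lowered to $28$ by Skutella and Williamson \cite{SW}, then to $12.4$ \cite{ISZ}, $4.642$ \cite{BBFT}, and $4.509$ \cite{BZ}, and recently to $4$ by Sheng, Xu, and Zhang \cite{SXZ}. Other norms have been studied for unit requirements. Golovin et al.\ \cite{GGKT} show that the greedy algorithm is an $O(p)$-approximation for all $\ell_p$ norms at once. Bansal, Batra, Farhadi, and Tetali \cite{BBFT} determine the threshold $(p+1)^{1+1/p}$.

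Our question comes from the algorithm of \cite{SW}, which we now recall. It rounds a solution of the linear program of \cite{BGK}. This program minimizes the sum of the values $C_S^{LP}:=\sum_{t\in[n]}(1-y_{S,t})$ over doubly stochastic matrices $x=(x_{e,t})_{e\in U,t\in[n]}$ and numbers $y_{S,t}\in[0,1]$ with
\[
\sum_{e\in S\setminus A}\sum_{t'<t}x_{e,t'}\ge(K(S)-|A|)\cdot y_{S,t}\qquad\text{for all $S\in\SetS$, $A\subseteq S$, $t\in[n]$.}
\]
The algorithm superimposes copies of $x$ that are slowed down by the factors $1,2,4,\dots$, and sorts the elements by independent random $\alpha$-points. Each copy gives a set another chance to be covered. Thus the probability of a delay factor of order $2^i$ decreases geometrically in $i$, which is a power-law tail bound. The harmonic kernel of \cite{BBFT} also gives a power law. This suffices for the expectation, but one may ask which tails are possible at all.

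Our first result (Theorem~\ref{thm:lp}) answers this up to constant factors. A nondecreasing sequence $\theta_i$ can replace $2^i$, for every feasible solution of the linear program, if and only if $\sum_i1/\theta_i<\infty$. So the probability of a large delay factor $\theta$ can be made $\exp(-\Omega(\theta/\log^2\theta))$, but no rounding makes it $\exp(-\Omega(\theta))$.

Our main result gives the exact constant, for a single ordering, when the reference times are given. Suppose that each set has a positive integer \emph{deadline} $d_S$. The instance is \emph{feasible} if some ordering has $C_S\le d_S$ for all $S$. The \emph{stretch} of $S$ is $C_S/d_S$, and $s_1\ge\dots\ge s_m$ denote the sorted stretches of an ordering. A \emph{target} is a vector $\lambda_1\ge\dots\ge\lambda_m\ge1$, and we would like to have $s_j\le\lambda_j$ for all $j$. The deciding quantity is
\[
\kappa(\lambda):=\sum_{j=1}^m\frac1{j\cdot\lambda_j}~,
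\]
which plays the role of the sum in Kraft's inequality for prefix codes. Fix $\eps>0$. If the instance is feasible and $\kappa(\lambda)\le1$, we find in polynomial time an ordering with $s_j\le(1+\eps)\lambda_j$. This holds for all $j$ with unit requirements, and for all $j\le0.28m$ with arbitrary requirements (Theorem~\ref{thm:alg}). Conversely, any family of targets with $\kappa(\lambda)\ge1+\eps$ for all large $m$ is NP-hard to meet, even with unit requirements (Theorem~\ref{thm:hard}). For unit requirements this settles all targets, up to the factor $1+\eps$. For arbitrary requirements it settles those that are constant from index $\lfloor0.28m\rfloor$ on; we do not determine the exact threshold for the others.

The familiar thresholds for covering problems all lie on the boundary $\kappa=1$ as $m\to\infty$. The constant target $\lambda_j=H_m$ corresponds to set cover. The target with $\lambda_j=1$ for $j\ge m/\mathrm e$ and $\lambda_j=m$ otherwise corresponds to the ratio $1-1/\mathrm e$ for maximum coverage \cite{Feige}. The target $\lambda_j=(p+1)(m/j)^{1/(p+1)}$ has $p$th power mean tending to $(p+1)^{1+1/p}$, which is $4$ for $p=1$. The earlier results need no feasibility assumption, and we do not improve their ratios. With unequal deadlines, however, they treat one objective at a time, because the weights $d_S^{-p}$ depend on $p$.

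Our theorems determine which of these guarantees can hold together on feasible instances. For instance, the best constant $c$ in the exponential tail bound $s_j\le c\cdot(1+\ln(m/j))$ is $(1\pm o(1))\ln\ln m$, for unit and for arbitrary requirements (Corollary~\ref{cor:exp}). Hence the simultaneous $O(p)$ bound of \cite{GGKT} becomes $\Theta(p\log\log m)$ for stretches. Also, with unit requirements, average stretch $a$ and maximum stretch $b\ln m$ can be obtained together if $4/a+1/b<1$, and this is NP-hard if $4/a+1/b>1$ (Corollary~\ref{cor:tradeoff}).

The algorithm keeps the slowed copies and the $\alpha$-points of \cite{SW}; it is a kernel rounding in the sense of \cite{BBFT}. We give the $j$th copy weight about $1/j$ and slow it down by $\lambda_j$, so that $\kappa(\lambda)$ is the resulting load. This controls each $j$ in expectation. To control all $j$ in one ordering, we use that the desired events are positively correlated. For the hardness result we show that any ordering with $\kappa(s)\ge1+\eps$, on a suitable instance, contains a partial cover that is more efficient than the greedy guarantee.

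\section{The Algorithm and Analysis}

Let $x$ be doubly stochastic. For real $t\ge0$ put $F_e(t):=\sum_{t'\in[n],\,t'\le t}x_{e,t'}$. We say that $x$ \emph{$\alpha$-covers} $S$ at time $d$ if
\[
\sum_{e\in S\setminus A}F_e(d)\ge\alpha\cdot(K(S)-|A|)\qquad\text{for all $A\subseteq S$.}
\]
Since $F_e\le1$, for $\alpha=1$ this is the single inequality $\sum_{e\in S}F_e(d)\ge K(S)$.

A \emph{copy} is a pair $(w_i,\theta_i)$ of positive numbers, its weight and its slowdown. Given a list of copies, finite or with $\theta_i\to\infty$, define
\[
G_e(t):=\sum_iw_i\cdot F_e(t/\theta_i)~,\qquad \rho:=\sum_i\frac{w_i}{\theta_i}~,\qquad w(\theta):=\sum_{i:\,\theta_i\le\theta}w_i~.
\]
The construction of \cite{SW} uses the copies $(Q,2^i)$, $i\ge0$, for a constant $Q$. Each $F_e$ is nondecreasing and $\sum_eF_e(t)\le t$, so
\begin{equation}\label{eq:G}
\sum_{e\in U}G_e(t)\le\rho\cdot t\qquad\text{and}\qquad G_e(\theta d)\ge w(\theta)\cdot F_e(d)~.
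\end{equation}

\paragraph{\bf Algorithm:} Draw independent uniform numbers $\alpha_e\in(0,1]$. Let $t_e$ be the least $t$ with $G_e(t)\ge\alpha_e$, or $\infty$ if there is none. Sort $U$ by $t_e$, with any rule for ties.

\medskip
Let $t_S$ be the $K(S)$th smallest of the values $t_e$ with $e\in S$, and let $M(t):=|\{e\in U:t_e\le t\}|$. If $t_S\le t$, then $C_S\le M(t)$. By \eqref{eq:G}, $M(t)$ is a sum of independent $0/1$ variables with mean at most $\rho t$. Markov's inequality for $(1+\delta)^{M(t)}$ gives, for all $\delta>0$ and all $z$,
\begin{equation}\label{eq:load}
\Pr[M(t)\ge z]\le\exp(\delta\rho t)\cdot(1+\delta)^{-z}~.
\end{equation}

We first show that larger requirements are no worse than unit requirements once enough weight has accumulated. Related bounds appear in \cite{BBFT} and \cite{BZ}. The comparison with the Poisson distribution is also used in \cite{BZ}, whose bound gives the following lemma for $\gamma\ge1.71$.

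\begin{lemma}\label{lem:bernoulli}
Let $X$ be a sum of independent $0/1$ variables with $\E[X]\ge\gamma K$, where $K$ is a positive integer. If $K=1$ or $\gamma\ge1.26$, then $\Pr[X<K]\le\exp(-\gamma)$.
\end{lemma}

\begin{proof}
For $K=1$ use $1-q\le\exp(-q)$. Now let $\gamma\ge1.26$. Hoeffding \cite[Theorem~4]{Hoeffding} shows that, for an integer $0\le c\le\E[X]-1$ and a given mean and number of trials, $\Pr[X\le c]$ is largest when all success probabilities are equal. We add trials with success probability $0$ and pass to the limit. This bounds $\Pr[X<K]$ by the probability that a Poisson variable with mean $\E[X]$ is less than $K$. That probability decreases with the mean, so
\[
\Pr[X<K]\le f_K:=\sum_{k<K}p_k(\gamma K)~,\qquad\text{where }p_k(\mu):=\exp(-\mu)\frac{\mu^k}{k!}~.
\]
Since $f_1=\exp(-\gamma)$, it is enough to prove $f_{K+1}\le f_K$.

Put $\mu:=\gamma(K+1)$. The derivative of $\sum_{k<K}p_k$ is $-p_{K-1}$. Substituting $\sigma=\mu-\gamma v$ gives
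\[
f_K-f_{K+1}=\int_{\mu-\gamma}^{\mu}p_{K-1}(\sigma)\,d\sigma-p_K(\mu)=\gamma\cdot p_{K-1}(\mu)\cdot\Bigl(I_K-1-\frac1K\Bigr)~,
\]
where
\[
I_K:=\int_0^1\exp(\gamma v)\Bigl(1-\frac v{K+1}\Bigr)^{K-1}dv~.
\]
We have $I_1\ge(\exp(1.26)-1)/1.26>2$. The first three terms of the exponential series give $I_2\ge\frac56+\frac{7\gamma}{18}+\frac{\gamma^2}8>\frac32$. For $K\ge3$ we use $\ln(1-\frac v{K+1})\ge-\frac vK$, so that the integrand is at least $\exp((\frac14+\frac1K)v)$. With $\xi:=1/K$ this yields
\[
I_K-1-\xi\ge\frac18-\frac\xi2+\frac16\Bigl(\frac14+\xi\Bigr)^2~.
\]
The right-hand side decreases on $[0,\frac13]$ and equals $\frac{13}{864}>0$ at $\xi=\frac13$.
\end{proof}

The next lemma sets aside the elements that are certain to appear, as in \cite{BGK,SW}.

\begin{lemma}\label{lem:tail}
Suppose that $x$ $\alpha$-covers $S$ at time $d$, and let $\gamma:=\alpha\cdot w(\theta)$. If $K(S)=1$ or $\gamma\ge1.26$, then $\Pr[t_S>\theta d]\le\exp(-\gamma)$.
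\end{lemma}

\begin{proof}
Let $A:=\{e\in S:G_e(\theta d)\ge1\}$. Every $e\in A$ has $t_e\le\theta d$, so we may assume $|A|<K(S)$. Let $X$ count the elements $e\in S\setminus A$ with $t_e\le\theta d$. By \eqref{eq:G},
\[
\E[X]=\sum_{e\in S\setminus A}G_e(\theta d)\ge\gamma\cdot(K(S)-|A|)~.
\]
The event $t_S>\theta d$ is the event $X<K(S)-|A|$, and Lemma~\ref{lem:bernoulli} applies.
\end{proof}

We can now say which sequences may take the place of the powers of two.

\begin{theorem}\label{thm:lp}
For $0<\theta_1\le\theta_2\le\cdots$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_i1/\theta_i<\infty$.
\item[(b)] There is a constant $c>0$ such that, for every instance and every feasible solution $x,y$ of its linear program, some random ordering satisfies
\[
\Pr\bigl[C_S>c\cdot\theta_i\cdot C_S^{LP}\bigr]\le\exp(-i)\qquad\text{for all $S\in\SetS$ and $i\ge1$.}
\]
\end{enumerate}
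\end{theorem}

\begin{proof}
Assume (a), and run the algorithm with the copies $(4,\theta_i)$. Then $\rho<\infty$ and $\rho\theta_i\ge w(\theta_i)\ge4i$. Fix $S$, and let $d\in[n]$ be least such that $d=n$ or $y_{S,d+1}\ge1/2$. Then $x$ $\frac12$-covers $S$ at time $d$. Since $y_{S,1}=0$, we have $y_{S,t}<1/2$ for all $t\le d$, so $d\le2C_S^{LP}$. Let $t:=\theta_id$. Lemma~\ref{lem:tail} and \eqref{eq:load} with $\delta=2$ give
\[
\Pr[C_S>3\rho t]\le\Pr[t_S>t]+\Pr[M(t)\ge3\rho t]\le\exp(-2i)+\exp(-\rho t)\le\exp(-i)~.
\]
Thus (b) holds with $c=6\rho$.

Assume (b). Let $N\ge1$ and $D:=2N+1$. Take $N$ disjoint blocks of $D^2$ elements each. Let $\SetS$ consist of all $D$-element subsets of each block, with unit requirements. Let $x$ spread each of the positions $(\ell-1)D+1,\dots,\ell D$ uniformly over block $\ell$, and each position after $ND$ uniformly over $U$. For $S$ in block $\ell$ let $y_{S,t}$ be $1$ if $t>\ell D$ and $0$ otherwise. This solution is feasible, and $C_S^{LP}=\ell D$.

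Suppose that the first $ND$ positions of the random ordering contain $a_\ell D$ elements of block $\ell$, so that $\sum_\ell a_\ell=N$. The fraction of the sets of block $\ell$ that these positions miss is
\[
\prod_{v=0}^{D-1}\Bigl(1-\frac{a_\ell D}{D^2-v}\Bigr)\ge\Bigl(1-\frac{a_\ell}{D-1}\Bigr)^D\ge\exp(-4a_\ell)~,
\]
where we use $a_\ell/(D-1)\le1/2$. If $c\theta_i\ell\le N$, the expectation of this fraction is at most $\exp(-i)$, and Jensen's inequality gives $4\E[a_\ell]\ge i$. Hence $4\E[a_\ell]\ge|\{i:c\theta_i\ell\le N\}|$. Summing over $\ell$ gives
\[
4N\ge\sum_i\min\bigl\{N,\lfloor N/(c\theta_i)\rfloor\bigr\}~.
\]
Divide by $N$ and let $N\to\infty$ in each partial sum. We get $\sum_i\min\{1,1/(c\theta_i)\}\le4$, which implies (a).
\end{proof}

We turn to deadlines. Targets given to an algorithm are rational. Let $j^*:=m$ for unit requirements, and $j^*:=\lfloor0.28m\rfloor$ otherwise. A union bound over $j$ would lose the exact constant. We instead use a product of estimators, following the inductive proof of Harris's inequality \cite{Harris}. Srinivasan \cite{Srinivasan} uses positive correlation in this way for packing and covering programs.

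\begin{lemma}\label{lem:round}
For every $\eps\in(0,1]$ there are a constant $B$ and a deterministic polynomial-time algorithm for the following task. The input is a target $\lambda$ of length $m$ with $\kappa(\lambda)\le1$, an instance with at most $m$ sets, and a doubly stochastic $x$ that $1$-covers each $S$ at time $d_S$. The output is an ordering in which, for every $j\in[j^*]$, fewer than $j$ sets have
\[
C_S>(1+\eps)\cdot\lambda_j\cdot d_S+B~.
\]
\end{lemma}

\begin{proof}
We may assume that $\eps$ is rational. Let $\delta:=\eps/5$. Use the copy $(\delta,1)$ and the copies $((1+\delta)/j,\lambda_j)$ for $j\in[m]$. Then $\rho\le1+2\delta$. With $h_j:=\sum_{i=j}^m1/i>\ln(m/j)$ we have $w(\lambda_j)\ge\delta+(1+\delta)h_j$. Let $Z_j$ be the number of sets with $t_S>\lambda_jd_S$. Since $\ln(1/0.28)>1.26$, Lemma~\ref{lem:tail} gives
\[
\E[Z_j]\le m\cdot\exp\bigl(-\delta-(1+\delta)h_j\bigr)\qquad\text{for all $j\in[j^*]$.}
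\]

For $\ell\ge0$, let group $\ell$ consist of those $j\in[j^*]$ with $\ell\delta/2\le h_j<(\ell+1)\delta/2$. If it is nonempty, let $a_\ell$ and $b_\ell$ be its smallest and largest members, and put $Y_\ell:=Z_{b_\ell}/a_\ell$. If $Y_\ell<1$, then every $j$ in the group satisfies $Z_j\le Z_{b_\ell}<a_\ell\le j$. Moreover $m/a_\ell<\exp(h_{a_\ell})$, so
\[
\E[Y_\ell]\le\exp\bigl(h_{a_\ell}-h_{b_\ell}-\delta-\delta h_{b_\ell}\bigr)\le q_\ell:=\exp\bigl(-\delta/2-\ell\delta^2/2\bigr)~.
\]
The product $q^*:=\prod_{\ell\ge0}(1-q_\ell)$ is positive and depends only on $\eps$.

Say that $t\in[n]$ \emph{overflows} if $M(t)\ge(1+\eps)t+B-2$, and let $T$ be the number of such $t$. Put $\eta:=(1+\delta)\ln(1+\delta)-\delta>0$. Since $(1+\delta)(1+2\delta)\le1+\eps$, inequality \eqref{eq:load} gives
\[
\E[T]\le(1+\delta)^{2-B}\sum_{t\ge1}\exp(-\eta t)~.
\]
We choose the integer $B\ge2$, depending only on $\eps$, so that this is less than $q^*$.

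We now fix the values $t_e$ one at a time. Let $\E'$ denote expectation conditional on the values fixed so far, and let
\[
\Phi:=\prod_\ell\max\bigl\{0,\,1-\E'[Y_\ell]\bigr\}-\E'[T]~,
\]
where the product is over the nonempty groups. Initially $\Phi>0$. Consider the next variable $t_e$. Each $Y_\ell$ is nondecreasing in $t_e$, and the variables are independent. So the new factors are nonnegative nonincreasing functions of $t_e$. By Chebyshev's sum inequality, applied repeatedly, the expectation of their product is at least the product of their expectations. By convexity, the expectation of each new factor is at least the old factor. The last term of $\Phi$ is preserved in expectation. Hence some value of $t_e$ does not decrease $\Phi$, and we choose it.

This takes polynomial time. Each $t_e$ has at most $(m+1)n+1$ possible values, with rational probabilities. Each conditional expectation is a combination of tail probabilities of sums of independent $0/1$ variables, which dynamic programming computes exactly.

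When all values are fixed, the product lies in $[0,1]$ and $T$ is an integer. So $\Phi>0$ forces $T=0$ and $Y_\ell<1$ for all $\ell$. The latter gives $Z_j<j$ for all $j\in[j^*]$. The former gives $M(t)\le(1+\eps)t+B$ for all real $t>0$, by $M(t)\le M(\lceil t\rceil)$ for $t\le n$ and by $M(t)\le n$ for $t>n$. Every set not counted by $Z_j$ has $C_S\le M(\lambda_jd_S)$, and the lemma follows.
\end{proof}

On feasible instances, guessing a prefix removes the additive constant.

\begin{theorem}\label{thm:alg}
Fix $\eps>0$. Given a feasible instance and a target $\lambda$ with $\kappa(\lambda)\le1$, one can find in deterministic polynomial time an ordering with $s_j\le(1+\eps)\lambda_j$ for all $j\le0.28m$. For unit requirements the bound holds for all $j\le m$.
\end{theorem}

\begin{proof}
Assume $\eps\le1$, take $B$ from Lemma~\ref{lem:round}, and let $L:=\lceil B/\eps\rceil$. If $n\le L$, try all orderings. Otherwise consider all sequences $P$ of $L$ distinct elements that cover each set with $d_S\le L$ by its deadline. The residual instance of $P$ has universe $U\setminus P$. For each $S$ not covered by $P$, it contains the set $S\setminus P$ with requirement $K(S)-|S\cap P|$ and deadline $d_S-L$. By linear programming we test whether some doubly stochastic matrix $1$-covers all residual sets at their deadlines. The test succeeds for the first $L$ elements of an ordering that meets all deadlines.

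Take any $P$ for which it succeeds, and append the ordering that Lemma~\ref{lem:round} gives for the residual instance. Sets covered by $P$ have stretch at most $1$. For each $j\in[j^*]$, the other sets satisfy, with fewer than $j$ exceptions,
\[
C_S\le L+(1+\eps)\lambda_j(d_S-L)+B\le(1+\eps)\lambda_jd_S~,
\]
because $(1+\eps)\lambda_jL\ge L+B$.
\end{proof}

If $\lambda$ is constant from index $j^*\ge1$ on, the bound extends to all $j$, since $s_j\le s_{j^*}$ for $j\ge j^*$.

The constant $0.28$ in Lemma~\ref{lem:round} cannot be replaced by $0.29$. The obstacle is the Poisson tail for requirement two, which is also noted in \cite{SXZ}. Take $D^2$ elements, the uniform matrix $x$, and all $2D$-element subsets with requirement $2$ and deadline $D$. As $D\to\infty$, the fraction of sets left uncovered by any prefix of length $1.24D+O(1)$ tends to $3.48\exp(-2.48)>0.291$. On the other hand, let $\lambda_j=1.239$ for $j\ge\lfloor0.29m\rfloor$ and $\lambda_j=m$ otherwise. Then $\kappa(\lambda)$ tends to $\ln(1/0.29)/1.239<1$, and the conclusion of the lemma fails at $j=\lfloor0.29m\rfloor$ for small $\eps$. This example limits rounding only; it is not a hardness result.

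\section{The Hardness Result and Consequences}

We reduce from set cover in its hitting set form. As in the hardness proof of \cite{FLT}, we take many disjoint replicas of one instance with decreasing multiplicities. Here the replicas also get increasing deadlines, and no structure of the hard instances is needed.

Let $\F$ be a family of $r\ge1$ subsets of $V$ that has a hitting set of size at most $k$, and let $N\ge3$. The instance $I(\F,k,N)$ has unit requirements and consists of $N$ disjoint replicas of $(V,\F)$. Each set of replica $i$ has deadline $ik$ and is listed $\mu_i:=\lfloor N/i\rfloor$ times. Listing hitting sets of the replicas in order shows that the instance is feasible. It has $m=Wr$ sets, where $W:=\sum_i\mu_i$ satisfies $W\ge N$ and $N(\ln N-1)\le W\le NH_N$. We define $\kappa(s)$ for a stretch vector by the same formula as for a target.

\begin{lemma}\label{lem:extract}
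Given an ordering of $I(\F,k,N)$ with stretch vector $s$, one can find in polynomial time a nonempty $A\subseteq V$ with the following property. If $u$ is the number of sets of $\F$ that $A$ misses, then for every $\Theta\ge1$,
\[
H_{Wr}-H_{Wu}\ge\frac{|A|}k\cdot\Bigl(\kappa(s)-\frac{H_m}\Theta\Bigr)\cdot\frac{\ln N-1}{\ln(\Theta Nk)}~.
\]
\end{lemma}

\begin{proof}
For real $\tau\ge0$, let $A_i(\tau)\subseteq V$ consist of the elements whose $i$th replica is in a position at most $\tau$. Let $u_i(\tau)$ be the number of sets of $\F$ that it misses. Among the nonempty sets $A_i(\tau)$, let $A$ maximize the ratio $(H_{Wr}-H_{Wu_i(\tau)})/|A_i(\tau)|$, and let $\beta\ge0$ be this maximum. Then $H_m-H_{Wu_i(\tau)}\le\beta|A_i(\tau)|$ for all $i$ and $\tau$, also when $A_i(\tau)$ is empty.

The number of sets with stretch greater than $\theta$ is $J(\theta):=\sum_i\mu_i\cdot u_i(\theta ik)$. The piecewise linear interpolation of the harmonic numbers is concave, so
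\begin{equation}\label{eq:jensen}
H_m-H_{J(\theta)}\le\sum_{i=1}^N\frac{\mu_i}W\bigl(H_m-H_{Wu_i(\theta ik)}\bigr)\le\frac\beta{\ln N-1}\sum_{i=1}^N\frac{|A_i(\theta ik)|}i~.
\end{equation}
We have $s_j\le\theta$ exactly when $j>J(\theta)$. Therefore
\[
\kappa(s)=\sum_{j=1}^m\frac1j\int_{s_j}^\infty\frac{d\theta}{\theta^2}=\int_0^\infty\bigl(H_m-H_{J(\theta)}\bigr)\frac{d\theta}{\theta^2}~.
\]
The range $\theta>\Theta$ contributes at most $H_m/\Theta$. On the remaining range we apply \eqref{eq:jensen} and substitute $\tau=\theta ik$ in the $i$th term. This gives
\[
\kappa(s)-\frac{H_m}\Theta\le\frac{\beta k}{\ln N-1}\int_0^{\Theta Nk}\sum_{i=1}^N|A_i(\tau)|\,\frac{d\tau}{\tau^2}\le\frac{\beta k}{\ln N-1}\cdot\ln(\Theta Nk)~,
\]
because $\sum_i|A_i(\tau)|\le\lfloor\tau\rfloor$.
\end{proof}

Dinur and Steurer \cite[Corollary~1.5]{DS} prove that, for every $\zeta>0$, it is NP-hard to approximate set cover within $1-\zeta$ times the natural logarithm of the instance size. In particular, hitting set with $R$ sets is NP-hard to approximate within $(1-\zeta)\ln R$. We apply Lemma~\ref{lem:extract} repeatedly, as in the reduction from set cover to maximum coverage \cite{Feige}. Our NP-hardness statements are thus under Turing reductions.

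\begin{theorem}\label{thm:hard}
Fix $\eps>0$ and $m_0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an ordering with $\kappa(s)\ge1+\eps$ for every feasible instance with unit requirements and $m\ge m_0$ sets. In particular, if for each $m\ge m_0$ a target $\lambda$ with $\kappa(\lambda)\ge1+\eps$ is specified, then it is NP-hard to achieve $s_j\le\lambda_j$ for all $j$ on these instances.
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. Assume $\eps\le1$ and put $\eta:=\eps/3$. Consider a hitting set instance with $R$ sets and optimum $k\le R$. Instances with bounded $R$ can be solved exactly, so let $R$ be large. We may assume that $k$ is known: we try all values, abort runs that exceed the polynomial time bound, and keep the smallest hitting set found.

If $k>R^{\eta^2}$, we use the greedy algorithm. After $\lceil k\ln(R/k)\rceil$ steps at most $k$ sets remain. So it needs at most $k(\ln(R/k)+2)\le(1-\eta^2+o(1))\,k\ln R$ elements.

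Otherwise let $N:=\lceil R^\eta\rceil\ge m_0$ and $\Theta:=\ln^2R$. While the family $\F$ of sets not yet hit is nonempty, run the algorithm on $I(\F,k,N)$ and add the set $A$ of Lemma~\ref{lem:extract} to the solution. In every round we have $m\le WR$, and
\[
H_{WR}\le(1+\eta+o(1))\ln R~,\qquad\ln(\Theta Nk)\le(\eta+\eta^2+o(1))\ln R~.
\]
So a round that reduces the number of remaining sets from $r$ to $u$ satisfies
\[
H_{Wr}-H_{Wu}\ge\frac{|A|}k\cdot\frac{1+\eps-o(1)}{1+\eta}~,
\]
uniformly over the rounds. In particular $u<r$, so there are at most $R$ rounds. The number $W$ is the same in all rounds, so the left-hand sides add up to $H_{WR}$. The solution therefore has size at most
\[
\Bigl(\frac{(1+\eta)^2}{1+\eps}+o(1)\Bigr)\cdot k\ln R~.
\]
Since $(1+\eta)^2<1+\eps$, both cases give a ratio $(1-\zeta)\ln R$ for some fixed $\zeta>0$, and $\mathrm{P}=\mathrm{NP}$. The last claim holds because $s_j\le\lambda_j$ for all $j$ implies $\kappa(s)\ge\kappa(\lambda)$.
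\end{proof}

We close by evaluating $\kappa$ on two targets. In both cases there is slack, so the targets can be rounded down to rational numbers.

\begin{corollary}\label{cor:exp}
Fix $\eps\in(0,1)$. For feasible instances with arbitrary requirements and sufficiently large $m$, one can find in polynomial time an ordering with
\[
s_j\le(1+\eps)\cdot\ln\ln m\cdot\bigl(1+\ln(m/j)\bigr)\qquad\text{for all $j\in[m]$.}
\]
With $1-\eps$ in place of $1+\eps$ the task is NP-hard, even for unit requirements.
\end{corollary}

\begin{proof}
Let $\lambda_j:=c\cdot(1+\ln(m/j))$. The function $1/(v(1+\ln(m/v)))$ is nonincreasing on $[1,m]$ and has integral $\ln(1+\ln m)$. Hence $\kappa(\lambda)=(\ln\ln m+O(1))/c$, and the hardness follows from Theorem~\ref{thm:hard}. For the algorithm, let $c:=(1+\eps/3)\ln\ln m$, and lower all entries with $j\ge\lfloor0.28m\rfloor$ to $c$. This adds $O(1/c)$ to $\kappa$, so $\kappa<1$ for large $m$. Now apply Theorem~\ref{thm:alg} with $\eps/3$, together with the observation after its proof.
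\end{proof}

This can be restated for the means $\|s\|_p:=(\frac1m\sum_js_j^p)^{1/p}$. Let $X$ be exponential with mean $1$. The bound $s_j\le c(1+\ln(m/j))$ for all $j$ implies $\|s\|_p\le c\cdot\E[(1+X)^p]^{1/p}=O(cp)$ for all $p\ge1$. Conversely, suppose that $\|s\|_p\le cp$ for all $p\ge1$. Taking $p=1+\ln(m/j)$ in $s_j\le(m/j)^{1/p}\|s\|_p$ gives $s_j\le3c(1+\ln(m/j))$. So, unless $\mathrm{P}=\mathrm{NP}$, the best $c$ for which a polynomial-time algorithm guarantees $\|s\|_p\le cp$ for all $p$ on feasible instances is $\Theta(\log\log m)$.

\begin{corollary}\label{cor:tradeoff}
Fix $a,b>0$, and consider feasible instances with unit requirements and sufficiently large $m$. If $4/a+1/b<1$, an ordering with average stretch at most $a$ and maximum stretch at most $b\ln m$ can be found in polynomial time. If $4/a+1/b>1$, finding one is NP-hard.
\end{corollary}

\begin{proof}
In the first case choose $\eps>0$ with $(1+\eps)(4/a+1/b)<1$, and let
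\[
\lambda_j:=\frac1{1+\eps}\cdot\min\Bigl\{\frac a2\sqrt{m/j},\ b\ln m\Bigr\}~.
\]
For large $m$ this is a target. Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, we have
\[
\kappa(\lambda)\le(1+\eps)\Bigl(\frac4a+\frac{H_m}{b\ln m}\Bigr)<1
\]
for large $m$, and the average of the numbers $(1+\eps)\lambda_j$ is at most $a$. Theorem~\ref{thm:alg} gives the ordering.

In the second case, take any ordering with the stated properties and split $\kappa(s)$ at $j_0:=\lfloor m/\ln m\rfloor$. The Cauchy--Schwarz inequality gives
\[
\kappa(s)\ge\frac{H_{j_0}}{b\ln m}+\frac{\bigl(\sum_{j_0<j\le m}j^{-1/2}\bigr)^2}{\sum_{j_0<j\le m}s_j}\ge\frac1b+\frac4a-o(1)~,
\]
and Theorem~\ref{thm:hard} applies.
\end{proof}

\end{document}
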